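\documentclass[sigconf,nonacm]{acmart}
\usepackage{bm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\bm X}
\newcommand{\bY}{\bm Y}
\newcommand{\bA}{\bm A}
\newcommand{\bB}{\bm B}
\newcommand{\bD}{\bm D}
\newcommand{\bF}{\bm F}
\newcommand{\bT}{\bm T}
\newcommand{\bV}{\bm V}
\newcommand{\bG}{\bm\Gamma}
\newcommand{\bL}{\bm\Lambda}
\newcommand{\tR}{\tilde R}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\nm}[1]{\lVert#1\rVert}
\newcommand{\sn}[1]{\lVert#1\rVert_{\Sigma}}
\newcommand{\ip}[1]{\langle#1\rangle}

\begin{document}

\title{Fresh random embeddings make higher-order orthogonal iteration a global optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Higher-order orthogonal iteration (HOOI), the standard algorithm for Tucker decompositions, can stall arbitrarily far from the optimum, with or without fixed random embeddings. This work shows that redrawing Gaussian embeddings in every sweep removes this obstruction. For every tensor, rank, and initialization, compressed HOOI visits a $(1+\varepsilon)$-optimal decomposition within a number of sweeps that does not depend on the tensor dimensions. The bound is exponential in the other parameters, but its exponent is nearly linear in the tensor order, where the known fixed-parameter algorithm has a quadratic one. For rank-one decompositions, compressed HOOI is exactly a Gibbs sampler whose inverse temperature is the embedding dimension minus one. Its stationary law concentrates on the global optimum, and a random embedding dimension turns it into an exact Bayesian posterior sampler. Raising the embedding dimension by one per sweep, with restarts, gives a $(1+\varepsilon)$-optimal rank-one approximation in $e^{O(1/\varepsilon)}$ sweeps, independently of both the dimensions and the order.
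\end{abstract}

\keywords{Gibbs sampling, global convergence, higher-order orthogonal iteration, random embedding, Tucker decomposition}

\maketitle

\section{Background and Motivation}

Many tensor analyses begin by approximating a data tensor $\bX\in\R^{n_1\times\cdots\times n_q}$ with an orthogonal Tucker decomposition
$$[\bL\mid\bG_1,\ldots,\bG_q]=\bL\times_1\bG_1\cdots\times_q\bG_q,$$
where each factor $\bG_j\in\R^{n_j\times R_j}$ has orthonormal columns. With the best core $\bL$, the squared error of $\bG=(\bG_1,\ldots,\bG_q)$ is
$$\err(\bG)=\nm{\bX-\bX\times_{j\in[q]}\bG_j\bG_j^\top}^2 .$$
Finding the minimum, denoted $\opt$, is NP-hard even at rank one~\cite{hillar}. In practice one uses higher-order orthogonal iteration (HOOI)~\cite{hooi}, which optimizes one factor at a time. Convergence results for HOOI concern stationary points~\cite{uschmajew,xu,li} or assume a strong signal and a good start~\cite{luo}. Fahrbach \& Ghadiri~\cite{fahrbach} showed that HOOI can remain at an error of nearly $q\cdot\opt$ from its usual initialization.

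Building on Iwen et al.~\cite{iwen}, Pietrosanu, Jiang \& Kong~\cite{pjk} proposed HOOI with a Johnson--Lindenstrauss (JL) embedding along each mode. Like other analyses of compressed alternating methods~\cite{malik,ma}, theirs controls a single subproblem. They left three matters open. The first is a convergence guarantee for the iteration. The second is why redrawing the embeddings in each sweep gave better fits than fixing them. (Related robustness had been observed for randomized CP algorithms~\cite{battaglino}.) The third is whether the resulting randomness can approximate a Bayesian posterior.

This article addresses all three for Gaussian embeddings. Let $m$ be the embedding dimension and $\tR=\max_jR_j$. There are three primary contributions.
\begin{itemize}
\item For every tensor, rank, initialization, and $m\geq\tR$, compressed HOOI attains error at most $(1+\varepsilon)\opt$ within
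$$\exp\big\{O\big(q\tR^2\varepsilon^{-2}\ln^2q+q\tR m\ln 2m\big)\big\}$$
sweeps in expectation (Theorem~\ref{th:global}). With fixed embeddings or none, this can fail for any number of sweeps (Proposition~\ref{pr:fixed}).
\item At rank one, compressed HOOI is exactly a Gibbs sampler (Theorem~\ref{th:gibbs}). Its long-run iterates are nearly optimal at an embedding dimension independent of the $n_j$s (Theorem~\ref{th:stat}), and a random embedding dimension yields the exact posterior (Corollary~\ref{co:bayes}).
\item At rank one, annealing the embedding dimension gives a $(1+\varepsilon)$-approximation in $e^{O(1/\varepsilon)}$ sweeps, with no dependence on $q$ or the $n_j$s (Theorem~\ref{th:anneal}).
\end{itemize}

To our knowledge, these are the first guarantees of global optimality for an HOOI iteration on arbitrary tensors. They also improve on bounds for algorithms designed for the purpose. One-pass modewise methods lose a factor of order $q$ in the squared error~\cite{haselby}. Following Song et al.~\cite{song}, Mahankali et al.~\cite{mwz} obtained a $(1+\varepsilon)$-approximation whose running time contains the factor $(q\tR/\varepsilon)^{O(q^2\tR^2\ln q/\varepsilon)}$. For $m=O(\tR)$, our exponent is better by nearly a factor of $q$ and worse by a factor of $1/\varepsilon$.

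High-order rank-one approximation has mostly been studied as the closest product state problem. For tensor train inputs with sides $n$, a classical algorithm needs a factor $(q/\varepsilon)^{O(\varepsilon^{-2}+n)}$~\cite{cotler}. Quantum algorithms, which work in a harder access model and allow complex mixed states, need $q^{\mathrm{poly}(1/\varepsilon)}$~\cite{bakshi} or $2^{\tilde O(\varepsilon^{-8})}\mathrm{poly}(q,n)$~\cite{bao}. For real tensor train inputs, Theorem~\ref{th:anneal} gives $e^{O(1/\varepsilon)}$ times a polynomial in the input size.

Our approach borrows several ideas. Small Gaussian sketches that succeed with small but dimension-free probability are from~\cite{mwz}. Lemma~\ref{le:probe} is a relative of the exact law of a Gaussian-sketched regression~\cite{ahfock}, and Lemma~\ref{le:dyadic} is the Rademacher--Menshov argument. Estimating a maximum by moments follows Barvinok~\cite{barvinok}, and the weights in Section~\ref{se:anneal} are a form of annealed importance sampling~\cite{jarzynski,neal}.

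\section{Theoretical Results}

\subsection{Notation}

Throughout, $q\geq2$, $\nm{\cdot}$ is the Euclidean or Frobenius norm, $\circ$ is the outer product, and $C$ denotes an absolute constant. The standard Gaussian measure on any Euclidean space is $\gamma$. For an $n_j\times n_j$ matrix $P_j$, we abbreviate $\bT\times_jP_j$ to $P_j\bT$. Products over ranges of modes are written $P_{<j}$, $P_{(s,t]}$, and so on, and $P_j^\perp=I-P_j$. For a sequence of random tensors indexed by $j\in[q]$, let
$$\sn{\bT_j}^2=\sum_{j=1}^q\E\nm{\bT_j}^2 .$$

\begin{algorithm}[t]
\caption{HOOI with fresh Gaussian embeddings}\label{alg}
\begin{algorithmic}
\Require data $\bX$; initial $\bG_1,\ldots,\bG_q$; dimension $m\geq\tR$
\State Draw $\bA_j\in\R^{m\times n_j}$, $j\in[q]$, with i.i.d.\ $N(0,1)$ entries
\For{sweep $t=1,2,\ldots$}
\For{$j=1,\ldots,q$}
\State $\bG_j\gets\arg\min_{\bG_j}\min_{\bL}\nm{(\bX-\bL\times_{k\in[q]}\bG_k)\times_{k\neq j}\bA_k}$
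\State Redraw $\bA_j$
\EndFor
\State $\bG^{(t)}\gets(\bG_1,\ldots,\bG_q)$
\EndFor
\end{algorithmic}
\end{algorithm}

We study Algorithm~\ref{alg}, in which the scaling of the $\bA_j$s is immaterial. It differs from the implementation in~\cite{pjk} in three ways. The embeddings are Gaussian. Each update optimizes the core together with the factor, as in classical HOOI. Finally, $\bA_j$ is redrawn just after mode $j$ is updated rather than at the start of the sweep.

Let $\bm Q_k$ be a uniformly random orthonormal basis of the range of $\bA_k\bG_k$. We call $\bY_k=\bA_k^\top\bm Q_k\in\R^{n_k\times R_k}$ the \emph{probe} of mode $k$. Minimizing over $\bL$ shows that the updated $\bG_j$ minimizes
\begin{equation}\label{eq:update}
\nm{\bX\times_{k\neq j}\bY_k^\top\times_j(I-\bG_j\bG_j^\top)} .
\end{equation}
This is the usual HOOI update with probes in place of factors, and it has the same cost. Ties are broken by any fixed measurable function of the probes.

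\subsection{Probes and Noisy Projections}

We first compute the law of a probe.

\begin{lemma}\label{le:probe}
Given a factor $\bG\in\R^{n\times R}$, its new probe has the law
$$\mathsf P_{\bG,m}(d\bY)=c_{m,R}^{-1}\,\lvert\det(\bG^\top\bY)\rvert^{m-R}\,\gamma(d\bY),$$
where $c_{m,R}\leq m^{R(m-R)/2}$.
\end{lemma}

\begin{proof}
The matrix $\bA(I-\bG\bG^\top)$ is independent of $(\bA\bG,\bm Q)$. Hence $(I-\bG\bG^\top)\bY$ has the same law as under $\gamma$ and is independent of $\bm Z=\bG^\top\bY$. The law of $\bm Z$ is invariant under right multiplication by orthogonal matrices, and $\bm W=\bm Z\bm Z^\top$ is Wishart with $m$ degrees of freedom. These two properties determine the law of $\bm Z$, which is standard Gaussian when $m=R$. The Wishart density is proportional to $\det(\bm W)^{(m-R-1)/2}e^{-\mathrm{tr}\bm W/2}$, which gives the formula. Finally, $c_{m,R}=\prod_{i\leq R}\E\chi_i^{m-R}$ and $\E\chi_i^s\leq(i+s)^{s/2}$.
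\end{proof}

A probe is thus a rescaled factor plus white noise. The next lemma shows that such noise does not accumulate over the modes, even when the factors adapt to it. The reason is that the noise in mode $j$ sees only the part of the tensor that mode $j$ discards.

\begin{lemma}\label{le:noise}
Let $\rho\in[0,1)$ and let $(\mathcal F_j)_{j=0}^q$ be a filtration. Let $P_j$ be an $\mathcal F_{j-1}$-measurable orthogonal projector on $\R^{n_j}$. Let $\Pi_j=P_j+N_j$ be $\mathcal F_j$-measurable, with
$$\E[N_j\mid\mathcal F_{j-1}]=0,\qquad \E[N_j^\top N_j\mid\mathcal F_{j-1}]\preceq\rho P_j^\perp .$$
For a square-integrable, $\mathcal F_0$-measurable tensor $\bT$, put $\bD_j=(\Pi_{\leq j}-P_{\leq j})\bT$ and $H=\sn{P_j^\perp\Pi_{<j}\bT}^2$. Then
\begin{enumerate}
\item[(i)] $\E\nm{\bD_q}^2+\sn{P_j^\perp\bD_{j-1}}^2\leq\rho H$;
\item[(ii)] $H\leq\E\nm{\bT}^2/(1-\rho)$; and
\item[(iii)] $H\leq\E\nm{\bT-P_{\leq q}\bT}^2/(1-\sqrt\rho)^2$.
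\end{enumerate}
The same holds for any subset of the modes, taken in any order.
\end{lemma}

\begin{proof}
Let $h_j=\E\nm{P_j^\perp\Pi_{<j}\bT}^2$. The two terms of $\bD_j=P_j\bD_{j-1}+N_j\Pi_{<j}\bT$ are orthogonal in $L^2$, so
$$\E\nm{\bD_j}^2\leq\E\nm{\bD_{j-1}}^2-\E\nm{P_j^\perp\bD_{j-1}}^2+\rho h_j .$$
Summing over $j$ proves (i). In the same way, $\E\nm{\Pi_{\leq j}\bT}^2\leq\E\nm{\Pi_{<j}\bT}^2-(1-\rho)h_j$, which proves (ii). Since $\sum_j\nm{P_j^\perp P_{<j}\bT}^2=\nm{\bT-P_{\leq q}\bT}^2$, the triangle inequality and (i) give
$$\sqrt H\leq(\E\nm{\bT-P_{\leq q}\bT}^2)^{1/2}+\sqrt{\rho H},$$
which is (iii).
\end{proof}

Within a sweep, the tensor $\bT$ itself changes with $j$. The following lemma allows this at the cost of a factor $\ell=\lceil\log_2q\rceil$.

\begin{lemma}\label{le:dyadic}
Let $L_1,\ldots,L_q$ be random linear maps such that $\sn{L_j\bT}^2\leq\lambda^2\E\nm{\bT}^2$ for all $\mathcal F_0$-measurable $\bT$. Let $\bF_0,\ldots,\bF_q$ be $\mathcal F_0$-measurable, with $\bF_q=0$ and
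$$\sum_i\E\nm{\bF_{t_i}-\bF_{t_{i-1}}}^2\leq v^2\quad\text{whenever }q=t_0>t_1>\cdots\geq0 .$$
Then $\sn{L_j\bF_j}\leq\ell\lambda v$.
\end{lemma}

\begin{proof}
For $j\in[q]$, let $j(h)=q-2^h\lfloor(q-j)/2^h\rfloor$, so that $j(0)=j$ and $j(\ell)=q$. Then $\bF_j=\sum_{h=0}^{\ell-1}(\bF_{j(h)}-\bF_{j(h+1)})$. The $h$th term is either zero or one of the increments along $t_i=q-i2^h$. Therefore
$$\sn{L_j(\bF_{j(h)}-\bF_{j(h+1)})}^2\leq\sum_i\sn{L_j(\bF_{t_i}-\bF_{t_{i-1}})}^2\leq\lambda^2v^2 .$$
The triangle inequality over $h$ completes the proof.
\end{proof}

\subsection{Tucker Decompositions Under Fresh Embeddings}

We now describe a law for the probes that steers the algorithm to the optimum, and then bound its distance from the true law. Fix $\varepsilon\in(0,1)$ and set
$$\sqrt\rho=\frac{\varepsilon}{200\ell},\qquad\kappa=1+\sqrt{\tR/\rho}.$$
For $\bV\in\R^{n\times R}$ with orthonormal columns, let $\mathsf Q_{\bV}$ be the law of
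$$\bY=\bV\bm M+(I-\bV\bV^\top)\bm G .$$
Here $\bm G\sim\gamma$, and the entries of $\bm M-\kappa I_R$ are uniform on the interval $[-1/(qR),1/(qR)]$, all independently. The singular values of $\bm M$ lie within $1/q$ of $\kappa$.

Let $(\bm U_1,\ldots,\bm U_q)$ attain $\opt$. We assume no singular value gap, so the updated factors need not be close to the $\bm U_j$s. For this reason, the new probes below are centered at the updated factors.

\begin{proposition}\label{pr:steer}
Suppose that a sweep starts from independent probes with laws $\mathsf Q_{\bm U_k}$, and that each new probe is drawn from $\mathsf Q_{\bG_j}$, where $\bG_j$ is the factor just computed. Then $\err(\bG)\leq(1+\varepsilon)\opt$ with probability at least $1/2$.
\end{proposition}

\begin{proof}
To $\bY\sim\mathsf Q_{\bV}$ associate the matrix $\Pi=\bV\bm M^{-\top}\bY^\top=\bV\bV^\top+N$. Then $\E N=0$ and
$$\E N^\top N=\E\nm{\bm M^{-1}}^2\,(I-\bV\bV^\top)\preceq\rho(I-\bV\bV^\top).$$
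Write $\Pi_j^*$ and $P_j^*=\bm U_j\bm U_j^\top$ for the starting probes, and $\Pi_j$ and $P_j=\bG_j\bG_j^\top$ for the new ones. Lemma~\ref{le:noise} applies to the starting probes in the order $q,\ldots,1$. It also applies to the new probes in the order $1,\ldots,q$, with $\mathcal F_0$ generated by the starting probes. Define
\begin{gather*}
\bX_j=P^*_{>j}\bX,\qquad\tilde\bX_j=\Pi^*_{>j}\bX,\qquad\bF_j=\tilde\bX_j-\bX_j,\\
\bB_j=P_{<j}\bX_j,\qquad\tilde\bB_j=\Pi_{<j}\tilde\bX_j .
\end{gather*}
Let $\delta^2=\opt$ and $d^2=\E\,\err(\bG)\geq\delta^2$. Put $a=\sn{P_j^{*\perp}\bB_j}$ and $b=\sn{P_j^\perp\bB_j}$. The identity
$$\nm{P_j^\perp\bB_j}^2-\nm{P_j^{*\perp}\bB_j}^2=\nm{P_{\leq j-1}\bX_{j-1}}^2-\nm{P_{\leq j}\bX_j}^2$$
telescopes, and $\sum_j\nm{P_j^{*\perp}\bX_j}^2=\delta^2$. Thus
\begin{equation}\label{eq:tele}
d^2-\delta^2=b^2-a^2\quad\text{and}\quad a\leq\delta .
\end{equation}

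We next use the optimality of the update. Since $\bY^\top=\bm M^\top\bV^\top\Pi$, the tensor $\bX\times_{k\neq j}\bY_k^\top$ is obtained from $\tilde\bB_j$ by an isometry and a matrix $\bm M^\top$ in each mode $k\neq j$. As $\bG_j$ minimizes \eqref{eq:update},
\begin{align}
\nm{P_j^\perp\tilde\bB_j}&\leq\Big(\frac{\kappa+1/q}{\kappa-1/q}\Big)^{q-1}\nm{P_j^{*\perp}\tilde\bB_j}\nonumber\\
&\leq(1+3\sqrt\rho)\nm{P_j^{*\perp}\tilde\bB_j}.\label{eq:greedy}
\end{align}
It remains to replace $\tilde\bB_j$ by $\bB_j$ on each side.

For the right side, claims (i) and (iii) of Lemma~\ref{le:noise} for the starting probes give
\begin{equation}\label{eq:old}
\sn{P_j^{*\perp}\tilde\bX_j}\leq2\delta,\qquad\sn{P_j^{*\perp}\bF_j}\leq2\sqrt\rho\,\delta .
\end{equation}
Now
$$P_j^{*\perp}(\tilde\bB_j-\bB_j)=(\Pi_{<j}-P_{<j})P_j^{*\perp}\tilde\bX_j+P_{<j}P_j^{*\perp}\bF_j .$$
For each $j$, claims (i) and (ii) on modes $1,\ldots,j-1$ bound the mean square of the first term by $\frac{\rho}{1-\rho}\E\nm{P_j^{*\perp}\tilde\bX_j}^2$. With \eqref{eq:old},
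\begin{equation}\label{eq:right}
\sn{P_j^{*\perp}(\tilde\bB_j-\bB_j)}\leq5\sqrt\rho\,\delta .
\end{equation}

For the left side, let $L_j=P_j^\perp(\Pi_{<j}-P_{<j})$ and $L_j'=P_j^\perp\Pi_{<j}$, so that
$$P_j^\perp(\tilde\bB_j-\bB_j)=L_j\bX+L_j(\bX_j-\bX)+L_j'\bF_j .$$
By Lemma~\ref{le:noise}, $\sn{L_j\bX}\leq2\sqrt\rho\,d$. By the same lemma, the hypothesis of Lemma~\ref{le:dyadic} holds for $(L_j)$ with $\lambda=2\sqrt\rho$ and for $(L_j')$ with $\lambda=2$. The sequence $\bX_j-\bX$ has orthogonal increments, so it admits $v=\delta$.

To find $v$ for $(\bF_j)$, take $s<t$ and write
$$\bF_s=P^*_{(s,t]}\bF_t+\bm\Xi,\qquad\bm\Xi=(\Pi^*_{(s,t]}-P^*_{(s,t]})\tilde\bX_t .$$
Given the starting probes of the modes above $t$, the tensor $\bm\Xi$ has mean zero. Since $P^*_{(s,t]}$ is a deterministic orthogonal projector,
$$\E\nm{\bF_s-\bF_t}^2=\E\nm{\bF_t}^2-\E\nm{\bF_s}^2+2\E\nm{\bm\Xi}^2 .$$
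Claim (i) gives $\E\nm{\bm\Xi}^2\leq\rho\sum_{k\in(s,t]}\E\nm{P_k^{*\perp}\tilde\bX_k}^2$. Summing along $q=t_0>t_1>\cdots$ and using \eqref{eq:old} shows that $v=3\sqrt\rho\,\delta$ is admissible. Lemma~\ref{le:dyadic} now yields
\begin{equation}\label{eq:left}
\sn{P_j^\perp(\tilde\bB_j-\bB_j)}\leq2\sqrt\rho\,d+8\ell\sqrt\rho\,\delta\leq10\ell\sqrt\rho\,d .
\end{equation}

Combining \eqref{eq:greedy}, \eqref{eq:right}, and \eqref{eq:left},
$$b\leq(1+3\sqrt\rho)(a+5\sqrt\rho\,\delta)+10\ell\sqrt\rho\,d\leq a+\varepsilon d/10 .$$
By \eqref{eq:tele}, $d^2-\delta^2\leq\varepsilon d^2/4$, so $d^2\leq(1+\varepsilon/2)\opt$. The claim follows from Markov's inequality for the nonnegative variable $\err(\bG)-\opt$, which vanishes almost surely if $\opt=0$.
\end{proof}

The cost of steering one probe depends on neither $n$ nor the current factor. See the appendix for a proof of the following bound on the Kullback--Leibler divergence.

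\begin{lemma}\label{le:kl}
For all $\bV,\bG\in\R^{n\times R}$ with orthonormal columns,
$$\KL(\mathsf Q_{\bV}\,\|\,\mathsf P_{\bG,m})\leq\tfrac12R(\kappa+1)^2+R^2\ln(2qR)+Rm(2+\tfrac12\ln m).$$
\end{lemma}

\begin{theorem}\label{th:global}
Fix $\varepsilon,\eta\in(0,1)$ and $m\geq\tR$, and let
$$p=\exp\big\{-Cq\tR\big(\tR\varepsilon^{-2}\ln^2q+m\ln2m\big)\big\}.$$
For every $\bX$, every initialization, and every $t\geq0$, Algorithm~\ref{alg} satisfies $\err(\bG^{(t+2)})\leq(1+\varepsilon)\opt$ with probability at least $p$, conditionally on the first $t$ sweeps. Consequently, for $T=2\lceil p^{-1}\ln(1/\eta)\rceil$,
$$\min_{t\leq T}\err(\bG^{(t)})\leq(1+\varepsilon)\opt$$
with probability at least $1-\eta$. The smallest error seen so far converges to $\opt$ almost surely.
\end{theorem}

\begin{proof}
Let $\mathbb P$ be the conditional law of the $2q$ probes drawn in sweeps $t+1$ and $t+2$. Let $\mathbb Q$ draw them instead from $\mathsf Q_{\bm U_j}$ in the first sweep and from $\mathsf Q_{\bG_j}$ in the second. By Proposition~\ref{pr:steer}, the event $\mathcal S$ of interest has $\mathbb Q(\mathcal S)\geq1/2$. The data processing inequality gives
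$$\mathbb Q(\mathcal S)\ln\frac1{\mathbb P(\mathcal S)}\leq\KL(\mathbb Q\,\|\,\mathbb P)+\ln2 .$$
By the chain rule, $\KL(\mathbb Q\,\|\,\mathbb P)$ is at most $2q$ times the bound of Lemma~\ref{le:kl} with $R=\tR$. As $\kappa^2=O(\tR\varepsilon^{-2}\ln^2q)$, we obtain $\mathbb P(\mathcal S)\geq p$. The remaining claims follow by applying this bound to successive pairs of sweeps.
\end{proof}

\subsection{Rank-One Decompositions and Gibbs Sampling}

For the rest of Section 2, all $R_j=1$ and $\nm{\bX}=1$. We write $x_j$ for the factors, $y_j$ for the probes, and $c_m=c_{m,1}$. Let
$$f(y)=\ip{\bX,y_1\circ\cdots\circ y_q},\qquad\sigma=\max_{\nm{x_1}=\cdots=\nm{x_q}=1}f(x),$$
so that $\err(x)=1-f(x)^2$ and $\opt=1-\sigma^2$. Define
$$\mu_m(dy)=c_m^{-q}\lvert f(y)\rvert^{m-1}\gamma(dy).$$
Let $\zeta_m$ be the total mass of $\mu_m$, and let $\pi_m=\mu_m/\zeta_m$.

A \emph{sweep of dimension $m$} takes probes $y$ to probes $y'$, drawing its new embeddings with $m$ rows. Denote its transition kernel by $\mathsf K_m$. The factor $x_j$ computed in the sweep is a function of $(y'_{<j},y_{>j})$ that does not depend on $m$. The \emph{weight} of the sweep is
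$$w=\frac{\lvert f(y')\rvert}{\prod_j\lvert\ip{x_j,y_j'}\rvert}.$$

\begin{theorem}\label{th:gibbs}
Let $m,k\geq1$.
\begin{enumerate}
\item[(i)] The kernel $\mathsf K_m$ is the systematic-scan Gibbs sampler for $\pi_m$.
\item[(ii)] From any start, the law of the probes after $t$ sweeps is within $(1-(16m)^{-qm/2})^t$ of $\pi_m$ in total variation.
\item[(iii)] $\int_y\mu_m(dy)\,\mathsf K_k(y,dy')\,w^{k-m}=\mu_k(dy')$.
\end{enumerate}
\end{theorem}

\begin{proof}
With the other probes fixed, $f(y)=\ip{z_j,y_j}$ for the vector $z_j=\bX\times_{i\neq j}y_i^\top$, which is nonzero almost everywhere. By \eqref{eq:update}, $x_j=\pm z_j/\nm{z_j}$. By Lemma~\ref{le:probe}, the new probe has $\gamma$-density proportional to $\lvert\ip{z_j,y_j}\rvert^{m-1}$. This is the conditional law of $y_j$ under $\pi_m$, which proves (i).

For (ii), take unit vectors $u$ and $u'$. The set of $g$ on which $\lvert\ip{u,g}\rvert$ and $\lvert\ip{u',g}\rvert$ both exceed $1/4$ has $\gamma$-measure at least $1/2$. So $\mathsf P_{u,m}$ and $\mathsf P_{u',m}$ share mass at least $4^{1-m}/(2c_m)\geq(16m)^{-m/2}$. Two copies of the chain can therefore be coupled to agree in all $q$ probes after one sweep with probability at least $(16m)^{-qm/2}$. Start one copy from $\pi_m$ and iterate.

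For (iii), $\mathsf K_k(y,dy')=c_k^{-q}\prod_j\lvert\ip{x_j,y_j'}\rvert^{k-1}\gamma(dy')$. Hence
$$\mathsf K_k(y,dy')\,w^{k-m}=(c_m/c_k)^q\lvert f(y')\rvert^{k-m}\,\mathsf K_m(y,dy').$$
Integrate against $\mu_m$, which is invariant for $\mathsf K_m$ by (i).
\end{proof}

Claim (iii) is useful because the weight estimates the fit of the current factors, with an accuracy that does not depend on $q$.

\begin{lemma}\label{le:weight}
From any probes, a sweep of dimension $m\geq4$ satisfies
$$\E\big(w-\lvert f(x)\rvert\big)^2\leq\frac1{m-3}.$$
Furthermore, $\zeta_3=1$, and $\sigma^{m-1}\leq\zeta_m\leq\sigma^{m-1}e^{3\sqrt m/\sigma}$ for $m\geq3$.
\end{lemma}

\begin{proof}
Let $P_j=x_jx_j^\top$. Given the past, $y_j'=\xi_jx_j+g_j$, where $\lvert\xi_j\rvert\sim\chi_m$ and $g_j\sim N(0,P_j^\perp)$ are independent. Apply Lemma~\ref{le:noise} with $N_j=x_jg_j^\top/\xi_j$ and $\rho=\E\chi_m^{-2}=1/(m-2)$. Since $\nm{\Pi_{\leq q}\bX}=w$ and $\nm{P_{\leq q}\bX}=\lvert f(x)\rvert$, claims (i) and (ii) of that lemma give the first bound.

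Next, $c_3=1$ and $\int f^2\,d\gamma=1$, so $\zeta_3=1$. Let $u$ attain $\sigma$. Under $\gamma$, the mean of $f(y)$ given the numbers $\ip{u_j,y_j}$ is $\sigma\prod_j\ip{u_j,y_j}$. Jensen's inequality then gives $\zeta_m\geq\sigma^{m-1}$. Finally, Theorem~\ref{th:gibbs}(iii) and the first bound give $\zeta_k/\zeta_{k-1}\leq\sigma+(k-3)^{-1/2}$ for $k\geq4$. Thus $\zeta_m\leq\sigma^{m-3}e^{2\sqrt m/\sigma}$, and $\sigma^{-2}\leq e^{1/\sigma}$.
\end{proof}

We can now show that, in the long run, a typical iterate is nearly optimal. Unlike in Theorem~\ref{th:global}, there is no need to select the best one.

\begin{theorem}\label{th:stat}
Let $m\geq16$, and let $x$ be computed by one sweep from probes with the stationary law $\pi_m$.
\begin{enumerate}
\item[(i)] If the sweep has dimension $m$, then $\E\,\err(x)\leq\opt+C\sqrt q\,m^{-1/4}$.
\item[(ii)] If the sweep has dimension $\lceil m/2\rceil$, then $\E\,\err(x)\leq\opt+Cm^{-1/2}$.
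\end{enumerate}
\end{theorem}

\begin{proof}
Since $\err(x)-\opt\leq2(\sigma-\lvert f(x)\rvert)$, Lemma~\ref{le:weight} reduces both claims to lower bounds on $\E w$. Write $\E_k$ for the expectation when the sweep has dimension $k$. For an integer $1\leq a\leq m/2$, Theorem~\ref{th:gibbs}(iii) and Lemma~\ref{le:weight} give
\begin{equation}\label{eq:neg}
\E_{m-a}w^{-a}=\zeta_{m-a}/\zeta_m\leq\sigma^{-a}e^{3\sqrt m/\sigma}.
\end{equation}
By Jensen's inequality, $\E_{m-a}w\geq\sigma-3\sqrt m/a$. Taking $a=\lfloor m/2\rfloor$ proves (ii).

For (i), the laws $\chi_s$ form an exponential family in $s$. The second derivative of its log-normalizer is $\psi'(s/2)/4\leq1/s$ for $s\geq2$, where $\psi$ is the digamma function. Therefore
$$\KL\big(\mathsf K_m(y,\cdot)\,\|\,\mathsf K_{m-a}(y,\cdot)\big)=q\,\KL(\chi_m\,\|\,\chi_{m-a})\leq qa^2/m .$$
The Donsker--Varadhan inequality gives $-a\E_m\ln w\leq qa^2/m+\ln\E_{m-a}w^{-a}$. With \eqref{eq:neg}, Jensen's inequality, and $\sigma\leq1$,
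$$\E_mw\geq\sigma-3\sqrt m/a-qa/m .$$
The claim is trivial if $q^2>m$. Otherwise take $a=\lceil m^{3/4}/\sqrt q\rceil$, which is at most $m/2$.
\end{proof}

Theorem~\ref{th:gibbs} also connects compression to Bayesian inference. Bayesian Tucker models are usually fitted with purpose-built samplers~\cite{hoff}. At rank one, the embeddings themselves suffice. In the following statement, $\bX$ is nonzero but need not be normalized.

\begin{corollary}\label{co:bayes}
Model $\bX$ as $\lambda\,u_1\circ\cdots\circ u_q$ plus i.i.d.\ $N(0,\tau^2)$ noise, with independent priors $\lambda\sim N(0,s^2)$ and $u_j$ uniform on the unit sphere. Put $\beta=s^2/[2\tau^2(s^2+\tau^2)]$ and $v_j=y_j/\nm{y_j}$. Before each sweep, draw $J\sim\mathrm{Poisson}(\beta f(v)^2)$ and use dimension $2J+1$. Then the law of $v$ converges in total variation to the posterior of $u$.
\end{corollary}

\begin{proof}
Integrating out $\lambda$ shows that the posterior density is proportional to $e^{\beta f(v)^2}$. This is the marginal of the law of $(v,J)$ with density proportional to $(\beta f(v)^2)^J/J!$. Under that law, $J$ given $v$ has the stated Poisson distribution, and $v$ given $J$ is distributed as the directions under $\pi_{2J+1}$. The updates depend on the probes only through their directions, so both steps preserve the joint law by Theorem~\ref{th:gibbs}(i). With probability at least $e^{-\beta\nm{\bX}^2}$ we have $J=0$, and the new directions are then uniform whatever the past. This Doeblin condition gives convergence.
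\end{proof}

\subsection{Rank-One Decompositions Under Growing Embeddings}\label{se:anneal}

Because $m-1$ is an inverse temperature, it is natural to raise $m$ gradually. An \emph{annealing run} of length $T$ draws $y\sim\pi_3$ and then performs one sweep of each dimension $4,5,\ldots,T+3$.

The initial draw can be made exactly by squared-length sampling~\cite{fkv}. Given $y_{<j}$, the $\gamma$-density of $y_j$ under $\pi_3$ is proportional to $\sum_z\ip{z,y_j}^2$, where $z$ ranges over the mode-$j$ fibers of $\bX\times_{k<j}y_k^\top$. So one picks a fiber with probability proportional to $\nm z^2$ and draws $y_j\sim\mathsf P_{z/\nm z,3}$. The fibers may be replaced by the columns of a square root of $\sum_zzz^\top$. The draw and the sweeps thus take polynomially many arithmetic operations for dense, sparse, and tensor train inputs.

\begin{theorem}\label{th:anneal}
Fix $\varepsilon,\eta\in(0,1)$. The following hold for every order and all dimensions.
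\begin{enumerate}
\item[(i)] With probability at least $e^{-35/\varepsilon}$, an annealing run of length $\lceil64/\varepsilon^2\rceil$ contains an iterate with $\err(x)\leq\opt+\varepsilon$.
\item[(ii)] Take the best iterate from $\lceil e^{C/\varepsilon}\ln(1/\eta)\rceil$ independent runs of length $\lceil C/\varepsilon^2\rceil$, and apply $2+\lceil\ln(1/\varepsilon)\rceil$ uncompressed HOOI sweeps to it. With probability at least $1-\eta$, the result has error at most $(1+\varepsilon)\opt$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), we may assume that $\sigma^2>\varepsilon$, since otherwise every iterate qualifies. Consider only the first $T=\lceil64\sigma^2/\varepsilon^2\rceil\leq65\sigma^2/\varepsilon^2$ sweeps. Let $w_t$ and $x^{(t)}$ be the weight and the iterate of sweep $t$, and let $W=\prod_{t\leq T}w_t$. Iterating Theorem~\ref{th:gibbs}(iii) from $\mu_3=\pi_3$ gives
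$$\E W=\zeta_{T+3}\geq\sigma^{T+2}\geq\varepsilon\sigma^T .$$

Let $\theta=\sigma-\varepsilon/(2\sigma)>0$, so that $\theta^2\geq\sigma^2-\varepsilon$. It suffices to bound the probability of the event $\mathcal S$ that $\lvert f(x^{(t)})\rvert>\theta$ for some $t\leq T$. By Lemma~\ref{le:weight}, conditionally on the earlier sweeps,
$$\E\big[w_t\,1\{\lvert f(x^{(t)})\rvert\leq\theta\}\big]\leq\theta+t^{-1/2},\qquad\E w_t^2\leq(\sigma+t^{-1/2})^2 .$$
The average of $t^{-1/2}$ over $t\leq T$ is at most $2/\sqrt T\leq\varepsilon/(4\sigma)$. By the inequality of arithmetic and geometric means,
\begin{align*}
\E[W1_{\mathcal S^c}]&\leq\sigma^T\Big(1-\frac{\varepsilon}{4\sigma^2}\Big)^T\leq\sigma^Te^{-16/\varepsilon}\leq\frac\varepsilon2\sigma^T,\\
\E W^2&\leq\sigma^{2T}e^{4\sqrt T/\sigma}\leq\sigma^{2T}e^{33/\varepsilon}.
\end{align*}
The Cauchy--Schwarz inequality now yields
$$\mathbb P(\mathcal S)\geq\frac{(\E[W1_{\mathcal S}])^2}{\E W^2}\geq\frac{\varepsilon^2}4e^{-33/\varepsilon}\geq e^{-35/\varepsilon}.$$

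For (ii), apply (i) with $\varepsilon/1000$ in place of $\varepsilon$. With probability at least $1-\eta$, the best iterate has error at most $\opt+\varepsilon/1000$. Uncompressed sweeps never increase the error, so we are done if $\opt\geq10^{-3}$. Otherwise, Lemma~\ref{le:local} in the appendix shows that the excess error after $t$ further sweeps is at most $(4\,\opt)^t$. This is at most $\varepsilon\cdot\opt$ for $t=2+\lceil\ln(1/\varepsilon)\rceil$.
\end{proof}

\section{Comparison with Fixed Embeddings}

The results above cannot be deduced from low distortion. In the following example, accurate embeddings are exactly what keep the algorithm away from the optimum.

\begin{proposition}\label{pr:fixed}
Let $q\geq3$, $\delta\in(0,1)$, and $\bX=e_1^{\circ q}+\delta e_2^{\circ q}$, so that $\opt\leq\delta^2$ at rank one. Start from $x_j=e_2$ and never redraw the embeddings. Suppose that
$$\lvert\ip{\bA_ke_r,\bA_ke_s}-\ip{e_r,e_s}\rvert\leq\delta/9$$
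for all $k\in[q]$ and $r,s\in\{1,2\}$. Then every iterate has error at least $0.99$.
\end{proposition}

\begin{proof}
Let $\theta=\delta/9$. Suppose inductively that each $x_k$ is proportional to $e_2+t_ke_1$ with $\lvert t_k\rvert\leq\theta$. Then
$$\Big\lvert\frac{\ip{\bA_ke_1,\bA_kx_k}}{\ip{\bA_ke_2,\bA_kx_k}}\Big\rvert\leq\frac{\theta+\theta(1+\theta)}{1-\theta-\theta^2}\leq3\theta .$$
The probe $y_k$ is proportional to $\bA_k^\top\bA_kx_k$. So the updated $x_j$ has the same form, with $\lvert t_j\rvert\leq(3\theta)^{q-1}/\delta\leq\theta$. At all times, therefore, $\err(x)\geq1+\delta^2-(\delta+\theta^3)^2\geq0.99$.
\end{proof}

The hypothesis holds for uncompressed HOOI. By the JL lemma, it also holds with probability $1-\eta$ for normalized Gaussian embeddings with $m\geq C\delta^{-2}\ln(q/\eta)$. If embeddings of the same size are redrawn, Theorem~\ref{th:global} shows that the algorithm escapes almost surely.

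\section{Significance and Impact}

Compression is usually analyzed as a source of error to be kept small. Our results show that it also changes which decompositions HOOI can find. The noise of a fresh embedding enters each update only through the data tensor, so it explores the directions in which the data have energy. This is why none of the bounds involves the tensor dimensions. At rank one, the embedding dimension controls the balance between exploration and accuracy exactly as an inverse temperature does.

The results have limitations. The sweep counts are exponential worst-case bounds with unoptimized constants. Some superpolynomial dependence on $1/\varepsilon$ is to be expected from known hardness results~\cite{hillar,mwz}. At general rank, we control the best iterate and make no claim about the stationary law. The dimension chosen in Corollary~\ref{co:bayes} may exceed the $n_j$s. We also report no numerical experiments.

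Finally, the proofs use Gaussian embeddings, which do not by themselves make a sweep cheaper. The mix-then-subsample design of~\cite{pjk} reproduces Algorithm~\ref{alg} if the mixing matrices are Gaussian and disjoint blocks of rows are read, for as long as unused rows remain. Subsampled cosine transforms are not covered. Extending the theory to them, and finding a Gibbs structure at general rank, are left for future work.

\appendix

\section{Additional Background Results}

\begin{proof}[Proof of Lemma~\ref{le:kl}]
The laws $\mathsf Q_{\bV}$ and $\gamma$ differ only in the component $\bV^\top\bY=\bm M$, which is uniform on a cube of side $2/(qR)$. Hence
\begin{align*}
\KL(\mathsf Q_{\bV}\,\|\,\gamma)&=R^2\ln\big(qR\sqrt{\pi/2}\big)+\tfrac12\E\nm{\bm M}^2\\
&\leq R^2\ln(2qR)+\tfrac12R(\kappa+1)^2 .
\end{align*}
By Lemma~\ref{le:probe}, it suffices to show that $\E\ln\lvert\det(\bG^\top\bY)\rvert\geq-2R$ under $\mathsf Q_{\bV}$.

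For $g\sim N(0,1)$ and real $a,b$, we claim that
\begin{equation}\label{eq:log}
\E\ln\lvert a+bg\rvert\geq\max\{\E\ln\lvert bg\rvert,\ \ln\lvert a\rvert-1\}.
\end{equation}
The first bound holds because $\lvert a+bg\rvert$ stochastically dominates $\lvert bg\rvert$. For the second, scale so that $a=1$. The density of $1+bg$ on $[-1/2,1/2]$ is at most $2/\sqrt{2\pi e}<1/2$, and $\mathbb P(\lvert1+bg\rvert<1)\leq1/2$. So $\mathbb P(\lvert1+bg\rvert<t)\leq t$ for all $t\in(0,1]$, which gives the claim.

Condition on $\bm M$ and take a singular value decomposition of $\bG^\top\bV$. After an orthogonal transformation, the rows of $\bG^\top\bY$ are
$$\alpha_io_i^\top\bm M+(1-\alpha_i^2)^{1/2}g_i^\top,\qquad i\in[R],$$
with $\alpha_i\in[0,1]$, orthonormal $o_i$, and independent $g_i\sim\gamma$. The determinant is linear in each row. Apply \eqref{eq:log} to one row at a time, keeping the first summand if $\alpha_i^2\geq1/2$ and the second otherwise. The expected log-determinant of the original matrix is at least that of the new matrix minus $r$, the number of deterministic rows kept.

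Those $r$ rows span a volume of at least $2^{-r/2}$, because the singular values of $\bm M$ exceed $1$. The distance from each remaining row to the span of the preceding ones stochastically dominates $\lvert g\rvert/\sqrt2$, and $\E\ln\lvert g\rvert\geq-1$. The total is at least $-R(1+\ln\sqrt2)\geq-2R$.
\end{proof}

The last lemma is a local convergence bound for uncompressed rank-one HOOI. Its constants do not depend on the order.

\begin{lemma}\label{le:local}
Suppose that $\nm{\bX}=1$, $\opt\leq10^{-3}$, and $\err(x)\leq2\cdot10^{-3}$. After $t$ uncompressed sweeps from $x$, the error is at most $\opt+(4\,\opt)^t$.
\end{lemma}

\begin{proof}
Let $u$ attain $\sigma$. For $S\subseteq[q]$, let $\bm E_S$ be the projection of $\bX$ onto $u_k^\perp$ in the modes $k\in S$ and onto $u_k$ in the other modes. Optimality of $u$ gives $\bm E_S=0$ when $\lvert S\rvert=1$, so $\sum_{\lvert S\rvert\geq2}\nm{\bm E_S}^2=\opt$. For a tuple $v$ of unit vectors, let $s_k^2=1-\ip{u_k,v_k}^2$ and $\Theta(v)=\sum_ks_k^2$.

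Updates never decrease $\lvert f\rvert$, so every intermediate tuple $v$ has $\lvert f(v)\rvert\geq0.998$. It follows that $\prod_k\lvert\ip{u_k,v_k}\rvert\geq0.998-\sqrt{\opt}\geq0.96$, and so $\Theta(v)\leq0.1$. The update of mode $j$ normalizes $z_j=\bX\times_{k\neq j}v_k^\top$, where $\nm{z_j}\geq0.998$. Put $\omega_j=\sum_{S\ni j}\nm{\bm E_S}^2/\lvert S\rvert$. By the Cauchy--Schwarz inequality,
\begin{align*}
\nm{(I-u_ju_j^\top)z_j}^2&\leq\Big(\sum_{S\ni j,\,\lvert S\rvert\geq2}\nm{\bm E_S}\prod_{k\in S\setminus\{j\}}s_k\Big)^2\\
&\leq\omega_j\sum_{r\geq1}\frac{(r+1)\Theta(v)^r}{r!}\leq2.2\,\omega_j\Theta(v).
\end{align*}
Let $\Theta$ and $\Theta'$ be the values before and after a sweep. During that sweep, $\Theta(v)\leq\Theta+\Theta'$. Since $\sum_j\omega_j=\opt$, we get $\Theta'\leq3\,\opt\,(\Theta+\Theta')$, and hence $\Theta'\leq4\,\opt\,\Theta$.

Finally, for any tuple $v$ with $\Theta(v)=\Theta\leq0.1$,
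$$\lvert f(v)\rvert\geq\sigma(1-\Theta)-\sqrt{\opt}\,(e^\Theta-1-\Theta)^{1/2}\geq\sigma-2\Theta .$$
So $\err(v)-\opt\leq4\Theta$, which is at most $0.4\,(4\,\opt)^t$ after $t$ sweeps.
\end{proof}

\end{document}
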